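# On Pure Cones and the Minimizers of the Opening Angle Function

Claude

*Autonomous unpublished manuscript*

Let $K$ be a proper cone in a Euclidean space of dimension at least two. The cone is pure if all its critical angles equal its maximum angle. Seeger and Torki characterized purity in seven ways, among them constancy of the opening angle, the resolvant property and diametric completeness. We give a short, self-contained proof of their theorem. Its two main implications follow from one first-order condition for minimizers of the opening angle function, applied once on the unit sphere and once on a supporting great sphere.

Keywords: Convex cone, critical angle, opening angle function, constant width, diametric completeness, resolvant property.

2020 Mathematics Subject Classification: 52A20, 52A40, 52A55.

## 1. Introduction

Let $S_E$ be the unit sphere of a Euclidean space $E$ of dimension at least two. In all that follows, $K\subseteq E$ is a *proper cone*, that is, a closed convex cone that has interior points and contains no line. Its dual
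$$K^*:=\{a\in E:\langle a,x\rangle\ge 0\text{ for all }x\in K\}$$
is again proper, and $K^{**}=K$. The *opening angle function* and the *maximum angle* of $K$ are
$$f_K(x):=\max_{y\in K\cap S_E}\arccos\langle x,y\rangle\quad(x\in S_E),\qquad \theta_{\max}(K):=\max_{u\in K\cap S_E}f_K(u).$$
We abbreviate
$$\theta:=\theta_{\max}(K),\qquad c:=\cos\theta,\qquad s:=\sin\theta .$$
Properness gives $0<\theta<\pi$. Two unit vectors of $K$ at angle $\theta$ form an *antipodal pair*, and each is an *antipodal mate* of the other.

**Definition 1.1.** Two distinct vectors $u,v\in K\cap S_E$ form a *critical pair* of $K$ if
$$v-\langle u,v\rangle u\in K^*,\qquad u-\langle u,v\rangle v\in K^*.$$
Their angle is then a *critical angle*. The cone $K$ is *pure* if it has exactly one critical angle.

Some more notation from [10] is needed. The *core* of $K$ is $\Sigma_K:=\mathrm{bd}(K)\cap S_E$. For $u\in\Sigma_K$, let $M_K(u)$ be the set of antipodal mates of $u$, and let
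$$G_K(u):=\{\xi\in S_E:\langle \xi,x-u\rangle\le0\text{ for all }x\in K\}$$
be the value of the Gauss map. The *oriented distance function* of $K^*$ and the *width function* of $K$ are
$$\Delta_{K^*}(x):=\mathrm{dist}(x,K^*)-\mathrm{dist}(x,E\setminus K^*),\qquad g_K(a):=\min_{b\in K^*\cap S_E}\{\pi-\arccos\langle a,b\rangle\}.$$

### 1.1. Scope of this work

Our purpose is to reprove the following result, whose conditions keep their original labels.

**Theorem 1.2.** (Seeger and Torki [10, Theorem 1.10]) *For a proper cone $K$, the following statements are equivalent:*

$\mathfrak c_0$. *$K$ is pure.*

$\mathfrak c_6$. *$\Delta_{K^*}$ is constant on $\Sigma_K$.*

$\mathfrak c_7$. *(Constant width) $g_K$ is constant on $\Sigma_{K^*}$.*

$\mathfrak c_8$. *(Constant opening angle) $f_K$ is constant on $\Sigma_K$.*

$\mathfrak c_9$. *(Antipodal mate property) $M_K(u)\neq\emptyset$ for all $u\in\Sigma_K$.*

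$\mathfrak c_{10}$. *(Resolvant property) $M_K(u)=cu-sG_K(u)$ for all $u\in\Sigma_K$.*

$\mathfrak c_{11}$. *(Diametric completeness) $f_K(x)>\theta$ for all $x\in S_E\setminus K$.*

$\mathfrak c_{12}$. *(Full antipodality range) Every $x\in E$ lies in the span of some antipodal pair.*

The original proof occupies two papers. The passage from $\mathfrak c_9$ to $\mathfrak c_{10}$ is a principal result of [9]. It is imported into [10], where it is used to derive $\mathfrak c_0$, $\mathfrak c_{11}$ and $\mathfrak c_{12}$.

Parts of the theorem also belong to the literature on spherical convex bodies, where $\mathfrak c_9$ is called constant diameter. Lassak and Musielak [8, Theorem 5] proved $\mathfrak c_7\Rightarrow\mathfrak c_9$, and the converse for $\theta\ge\pi/2$, with separate arguments according to the position of the width relative to $\pi/2$. Building on this, Han and Wu [4] obtained the converse for all $\theta$ by polarity. For $\theta<\pi/2$, completeness is shown to be equivalent to constant width by Lassak [7] and by Böröczky and Sagmeister [1, Proposition 4.3]. The latter authors use Dekster's definition of constant width [3], which amounts to $\mathfrak c_{10}$. Their argument is the closest to ours that we know. It combines a separation inside the normal cone with a limit of farthest points.

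The simplification offered here is in Section 3. We reverse the order of [10] and obtain completeness first, then the resolvant property. Both steps are short applications of one lemma, and neither distinguishes acute from obtuse cones. Sections 2 and 4 supply the elementary implications, largely along the lines of [5, 6, 10]. Everything is proved in full. We take for granted only the separation theorem and the basic properties of dual cones and of projections onto them.

## 2. On inner normals and conjugate pairs

Put
$$C:=\mathrm{conv}(K\cap S_E),\qquad \mu_K(x):=\min_{y\in K\cap S_E}\langle x,y\rangle=\min_{w\in C}\langle x,w\rangle\quad(x\in E).$$
The set $C$ is compact and lies in the unit ball. Since $K$ contains no line, $C\subseteq K\setminus\{0\}$. The function $\mu_K$ is continuous, positively homogeneous and superadditive, and $\mu_K=\cos f_K$ on $S_E$.

An *inner normal* of $K$ at $u\in K\cap S_E$ is a vector $a\in K^*\cap S_E$ orthogonal to $u$. One exists if and only if $u\in\Sigma_K$, and the inner normals at $u$ then form the set $-G_K(u)$.

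For unit vectors $u,v$ at an angle $\alpha\in(0,\pi)$, write $v\ominus u:=(v-\langle u,v\rangle u)/\sin\alpha$. The unit vectors $a:=v\ominus u$ and $b:=u\ominus v$ form the *conjugate pair* of $\{u,v\}$. They satisfy
$$a\perp u,\qquad v=(\cos\alpha)u+(\sin\alpha)a,\qquad b=(\sin\alpha)u-(\cos\alpha)a. \tag{1}$$
The pair $\{u,v\}$ is critical for $K$ exactly when $u,v\in K$ and $a,b\in K^*$. The next lemma goes back to Iusem and Seeger [5, 6].

**Lemma 2.1.**

(a) *If $x\in S_E$ and $y\in K\cap S_E$ satisfy $\langle x,y\rangle=\mu_K(x)$, then $x-\langle x,y\rangle y\in K^*$. In particular, every antipodal pair is critical and lies in $\Sigma_K$.*

(b) *$\alpha$ is a critical angle of $K$ if and only if $\pi-\alpha$ is a critical angle of $K^*$. In particular, $K$ is pure if and only if $K^*$ is pure, and then $\theta_{\max}(K^*)=\pi-\theta$.*

**Proof.** (a) For $z\in K$, the function $t\mapsto\langle x,y+tz\rangle-\mu_K(x)\|y+tz\|$ is nonnegative for $t\ge0$ and vanishes at $0$. Hence its derivative at $0$, namely $\langle x-\langle x,y\rangle y,z\rangle$, is nonnegative. For an antipodal pair $\{u,v\}$, this shows that $v\ominus u$ and $u\ominus v$ are inner normals at $u$ and $v$.

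(b) By (1), the vectors $a,b$ are at angle $\pi-\alpha$, with $b\ominus a=u$ and $a\ominus b=v$. So $\{u,v\}$ is critical for $K$ if and only if $\{a,b\}$ is critical for $K^*$. The last assertion follows because, by (a), the maximum angle of a proper cone is critical. $\square$

By Lemma 2.1(a) and (1), every mate of $u$ has the form $cu+sa$ with $a$ an inner normal at $u$. Conversely, such a vector has unit length and makes the angle $\theta$ with $u$, so it is a mate as soon as it lies in $K$. Therefore $\mathfrak c_{10}$ is equivalent to
$$cu+sa\in K\quad\text{for all }u\in\Sigma_K\text{ and all inner normals }a\text{ at }u. \tag{2}$$

**Proposition 2.2.** *Each of $\mathfrak c_6$, $\mathfrak c_8$, $\mathfrak c_9$ holds if and only if $f_K=\theta$ on $\Sigma_K$.*

**Proof.** For $\mathfrak c_9$ this is the definition. For $\mathfrak c_8$, note that $f_K$ takes the value $\theta$ on $\Sigma_K$ by Lemma 2.1(a). For $\mathfrak c_6$, it suffices to check the identity $\Delta_{K^*}=-\mu_K$ on $S_E$, cf. [9, Proposition 2.5].

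The set $E\setminus K^*$ is the union of the half-spaces $\{z:\langle z,y\rangle<0\}$ with $y\in K\cap S_E$. So its distance from a point $x\in K^*$ is $\mu_K(x)$. If $x\notin K^*$, let $p$ be the projection of $x$ onto $K^*$, so that $p-x\in K$ and $p-x\perp p$. For all $y\in K\cap S_E$,
$$\langle x,y\rangle\ge\langle x-p,y\rangle\ge-\|x-p\|,$$
with equality for $y=(p-x)/\|p-x\|$. Thus $\mu_K(x)=-\mathrm{dist}(x,K^*)$. $\square$

## 3. On the minimizers of the opening angle function

The following lemma is a form of the classical optimality condition for a max-function, cf. Danskin [2]. The same separation idea places the circumcenter of a set in the convex hull of its contact points, cf. [1, Lemma 3.1]. What matters here is the freedom to choose the subspace $F$.

**Lemma 3.1.** *Let $F$ be a linear subspace of $E$, and let $x$ be a local minimizer of $f_K$ on $F\cap S_E$. Then $\mu_K(x)\,x$ is the orthogonal projection onto $F$ of some point of $C$.*

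**Proof.** Let $m:=\mu_K(x)$. If the claim fails, we can strictly separate $mx$, within $F$, from the projection of $C$, which is compact and convex. This gives $h\in F$ with $\mu_K(h)>m\langle h,x\rangle$. By superadditivity, and since $\|x+th\|=1+t\langle h,x\rangle+O(t^2)$,
$$\mu_K(x+th)-m\|x+th\|\ \ge\ t\big(\mu_K(h)-m\langle h,x\rangle\big)+O(t^2)\ >\ 0$$
for all small $t>0$. So $f_K$ is strictly smaller at $(x+th)/\|x+th\|\in F\cap S_E$ than at $x$, a contradiction. $\square$

We first take for $F$ the whole space.

**Proposition 3.2.** *For every proper cone $K$,*
$$f_K(x)>\min_{u\in\Sigma_K}f_K(u)\quad\text{for all }x\in S_E\setminus K.$$
*In particular, $\mathfrak c_8\Rightarrow\mathfrak c_{11}$.*

**Proof.** Let $x$ be any minimizer of $f_K$ on the compact set $S_E\setminus\mathrm{int}(K)=\Sigma_K\cup(S_E\setminus K)$. Then $f_K(x)\le\theta<\pi$. We must show that $x\in K$.

If not, $x$ is a local minimizer of $f_K$ on $S_E$, and Lemma 3.1 with $F=E$ gives $\mu_K(x)x\in K\setminus\{0\}$. As $x\notin K$, this forces $-x\in K$, whence $f_K(x)=\pi$, a contradiction.

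Under $\mathfrak c_8$, the minimum over $\Sigma_K$ equals $\theta$ by Proposition 2.2. $\square$

We now take for $F$ a supporting hyperplane.

**Proposition 3.3.** *$\mathfrak c_{11}\Rightarrow\mathfrak c_{10}$.*

**Proof.** Let $a$ be an inner normal at $u\in\Sigma_K$. Every $x\in a^\perp\cap S_E$ is the limit, as $t\downarrow0$, of the points $(x-ta)/\|x-ta\|$, which are outside $K$. So $f_K\ge\theta$ on $a^\perp\cap S_E$ by $\mathfrak c_{11}$. Since $f_K(u)\le\theta$, the point $u$ minimizes $f_K$ on $a^\perp\cap S_E$, and $\mu_K(u)=c$.

Lemma 3.1 with $F=a^\perp$ yields a real $\sigma$ such that
$$w:=cu+\sigma a\in C .$$
From $\|w\|\le1$ we get $\sigma\le s$. Hence, for all $y\in K\cap S_E$,
$$\langle cu+sa,y\rangle=\langle w,y\rangle+(s-\sigma)\langle a,y\rangle\ \ge\ \langle w,y\rangle\ \ge\ \mu_K(y)\ \ge\ c .$$
This says that $f_K(cu+sa)\le\theta$. By $\mathfrak c_{11}$ again, $cu+sa\in K$, which is (2). $\square$

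## 4. On purity and the antipodality range

The first implication of this section is [10, Proposition 4.3]. With (1) at hand, it comes down to one inner product.

**Proposition 4.1.** *$\mathfrak c_{10}\Rightarrow\mathfrak c_0$.*

**Proof.** Let $\{u,v\}$ be a critical pair with angle $\alpha\in(0,\theta]$, and let $a,b\in K^*$ be as in (1). By (2), $cu+sa\in K$. Therefore
$$0\le\langle b,cu+sa\rangle=c\sin\alpha-s\cos\alpha=\sin(\alpha-\theta).$$
As $-\pi<\alpha-\theta\le0$, we get $\alpha=\theta$. $\square$

The next proof is that of [10, Lemma 2.5 and Proposition 2.6], written with inner products.

**Proposition 4.2.** *$\mathfrak c_0\Rightarrow\mathfrak c_8$.*

**Proof.** Let $u\in\Sigma_K$, let $a$ be an inner normal at $u$, and put $m:=\mu_K(u)$ and $n:=\mu_{K^*}(a)$. We claim that $m+n\le0$. This is clear if $m,n\le0$. Otherwise, since $(K,u)$ and $(K^*,a)$ play symmetric roles in the claim, we may assume $m>0$.

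Every $y\in K\cap S_E$ has $\langle u,y\rangle\ge m$, and so $\langle a,y\rangle\le\sqrt{1-m^2}$ because $u,a$ are orthonormal. Thus the unit vector $b:=\sqrt{1-m^2}\,u-ma$ lies in $K^*$, and $n\le\langle a,b\rangle=-m$. This proves the claim.

If $K$ is pure, Lemma 2.1(b) gives $n\ge\cos\theta_{\max}(K^*)=-c$. Hence $m\le c$, that is, $f_K(u)\ge\theta$. The opposite inequality always holds. $\square$

For the antipodality range we follow [10, Proposition 6.3].

**Proposition 4.3.** *$\mathfrak c_{10}\Rightarrow\mathfrak c_{12}\Rightarrow\mathfrak c_{11}$.*

**Proof.** Assume $\mathfrak c_{10}$ and let $x\in S_E$. Changing the sign of $x$ if necessary, we may suppose $-x\notin K$. Choose $u\in K\cap S_E$ with $\langle x,u\rangle=\mu_K(x)$. Then $u\ne-x$, and $u\neq x$ because $K$ is not a ray. By Lemma 2.1(a), $a:=x\ominus u$ is an inner normal at $u$. By (2), $\{u,cu+sa\}$ is an antipodal pair. Its span is $\mathrm{span}\{u,a\}$, which contains $x$. This proves $\mathfrak c_{12}$.

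Assume $\mathfrak c_{12}$ and let $x\in S_E\setminus K$. Then $x$ lies on the great circle through some antipodal pair. The shorter arc joining that pair has length $\theta$ and lies in $K$, so the angle $\tau$ between $x$ and its midpoint exceeds $\theta/2$. The arc contains a point whose angle with $x$ is $\min\{\pi,\tau+\theta/2\}>\theta$. Hence $f_K(x)>\theta$. $\square$

## 5. By way of conclusion

**Proof of Theorem 1.2.** Propositions 4.2, 3.2, 3.3 and 4.1 form the cycle
$$\mathfrak c_0\Rightarrow\mathfrak c_8\Rightarrow\mathfrak c_{11}\Rightarrow\mathfrak c_{10}\Rightarrow\mathfrak c_0 .$$
Proposition 2.2 adds $\mathfrak c_6$ and $\mathfrak c_9$, and Proposition 4.3 adds $\mathfrak c_{12}$. Finally, $g_K=\pi-f_{K^*}$, so $\mathfrak c_7$ for $K$ is $\mathfrak c_8$ for $K^*$. By the cycle applied to $K^*$, this means that $K^*$ is pure. By Lemma 2.1(b), that is equivalent to $\mathfrak c_0$. $\square$

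The seven characterizations of purity that [10] states outside its Theorem 1.10 need no further argument.

- Condition $\mathfrak c_1$, the purity of $K^*$, is covered by Lemma 2.1(b).
- By Lemma 2.1, the smallest critical angle of $K$ is $\theta_{\min}(K)=\pi-\theta_{\max}(K^*)$, and likewise with $K$ and $K^*$ exchanged. So each of the following says that $\theta_{\min}(K)=\theta$, which is purity:
$$\begin{aligned}
&\mathfrak c_2:\ \theta+\theta_{\max}(K^*)=\pi, &&\mathfrak c_3:\ \theta_{\min}(K)+\theta_{\min}(K^*)=\pi,\\
&\mathfrak c_4:\ \theta-\theta_{\min}(K)=0, &&\mathfrak c_5:\ \cos^2(\theta/2)+\sin^2(\theta_{\min}(K)/2)=1 .
\end{aligned}$$
- Condition $\mathfrak c_{13}$ asks that, for each $u\in\Sigma_K$, the points of $K\cap S_E$ farthest from $u$ be exactly its mates. This restates $f_K=\theta$ on $\Sigma_K$.
- Condition $\mathfrak c_{14}$ reads $K=\{x\in E:c\|x\|\le\mu_K(x)\}$. The inclusion $\subseteq$ always holds, and the reverse inclusion restates $\mathfrak c_{11}$.
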